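# Network Component Analysis with Dependent Regulatory Signals: One Missing Dimension Is Tractable, Two Are NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network Component Analysis (NCA) reconstructs $L$ hidden regulatory signals from the outputs of a linear network of known topology. Its basic guarantee assumes a non-redundant network and linearly independent signals. We determine how far the second assumption can be relaxed, in the worst case, if the reconstruction must take polynomial time. I) When the signals are non-zero and span $L-1$ dimensions, a linear-algebraic test decides whether the decomposition is unique, and computes it when it is. II) When they span $L-2$ dimensions, deciding uniqueness is coNP-hard, and a unique decomposition cannot be found efficiently unless NP = RP. This holds with at most three regulators per gene. III) The same threshold holds under noise. For well-posed instances, a spectral estimator is accurate whenever the noise is polynomially small relative to the *second* smallest singular value of the signal matrix. Unless NP = RP, no efficient estimator has this guarantee for the third smallest. In particular, there are non-redundant networks with linearly independent signals and inverse-polynomial gaussian noise on which maximum likelihood recovers every signal accurately, while no efficient method reliably places 60% of them within $40^\circ$ of the truth, unless NP = RP.

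**Index Terms**

System identification, Network models, Matrix factorization, Computational complexity.

## I. INTRODUCTION

Expression assays measure the outputs of a transcriptional network, while the activities of its regulators remain hidden. NCA [1], [2] recovers these activities by writing the data as $E\approx AP$, where the connectivity matrix $A$ has a known pattern of zeros and the $L$ rows of $P$ are the regulatory signals. The decomposition is unique up to scaling if $A$ satisfies a rank condition, called non-redundancy, and $P$ has rank $L$.

The condition on $P$ is restrictive. It fails whenever there are fewer samples than regulators, and it nearly fails when the signals are strongly correlated. Boscolo, Sabatti, Liao and Roychowdhury [1] address the first difficulty by passing to sub-networks. For the second, they report simulations in which accuracy degrades slowly as the condition number of $P$ grows into the thousands. They also relate their two-stage least squares iteration to the stationary points of the likelihood. Their work raises the question of how much dependence among the signals any efficient algorithm can tolerate.

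Earlier work falls into two groups. The first concerns identifiability and algorithms. Fritzilas *et al.* [3] characterize generic non-redundancy by matchings. FastNCA [4] recovers $A$ from the column space of the data, and requires rank $L$. Methods for smaller samples [5], [6] are iterative and do not guarantee a global solution. Generic local uniqueness in low dimension is studied in [7].

The second group concerns hardness. Least squares factorization is NP-hard with entrywise weights [8], or when both factors carry a zero pattern [9]. These results concern arbitrary data, and do not exclude efficient recovery from a stably identifiable model with small noise. Hardness is also known for low-rank matrix completion [10]–[12], whereas rank-one completion can be solved stably [13]. We borrow from [9] the idea of absorbing the missing entries of a completion problem into an identity block. Our encoding of arithmetic by collinearity follows the classical method of von Staudt.

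In this paper we locate the boundary for NCA. Section III shows that one linear dependency among the signals can be handled in every non-redundant network, and that two make the problem hard. Section IV proves the corresponding statements under noise. Its lower bound holds even when $P$ has full rank, so it applies within the hypotheses of [1]. Section V constructs the hard networks. Proofs are collected in the Appendix.

## II. THE MODEL

There are $N$ genes, $L\ge2$ regulators and $M$ samples, related by

$$E=AP+\Gamma, \tag{1}$$

where $A$ is $N\times L$, $P$ is $L\times M$ and $\Gamma$ is noise. The *pattern* lists the set $G_l$ of genes that each regulator $l$ may control. A pair $(A,P)$ is *feasible* if each column $a_l$ lies in $\mathbb R^{G_l}$, the space of vectors supported on $G_l$. The *fan-in* is the largest number of regulators allowed for one gene.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $s_i$ for the $i$th largest singular value, taken to be zero when there is none. If $Y$ has $N$ rows, $Y^{(l)}$ denotes $Y$ with the rows in $G_l$ deleted.

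**Definition 1 (Non-Redundancy):** A matrix $A$ with the given pattern is *non-redundant* if $\operatorname{rank}A^{(l)}=L-1$ for every $l$.

Since column $l$ of $A^{(l)}$ is zero, a non-redundant matrix has rank $L$ and satisfies

$$\operatorname{col}(A)\cap\mathbb R^{G_l}=\operatorname{span}(a_l). \tag{2}$$

**Definition 2 (Closeness and Uniqueness):** A pair $(\tilde A,\tilde P)$ is *$t$-close* to $(A,P)$ if some non-singular diagonal matrix $\Lambda$ satisfies

$$\|\tilde A\Lambda-A\|+\|\Lambda^{-1}\tilde P-P\|\le t.$$

The pair $(A,P)$ is *essentially unique* if every feasible pair with the same product is $0$-close to it.

We use the rank condition of Definition 1 rather than the combinatorial conditions of [1, Theorem 2], which are necessary for it but not sufficient. For example, the sets $\{1,2\},\{1,3\},\{2,3\},\{4,5\}$ meet those conditions, yet $\operatorname{rank}A^{(1)}\le2$. The hard networks below satisfy both.

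## III. IDENTIFIABILITY CRITERIA FOR DEPENDENT SIGNALS

In this section $\Gamma=0$. If $P$ has rank $L$, the data reveal $\operatorname{col}(A)$, and (2) gives the columns of $A$. If $P$ has rank $L-1$, one direction of $\operatorname{col}(A)$ is missing, but the pattern constrains this direction linearly.

**Theorem 1 (One Missing Dimension):** Let $A$ be non-redundant, and let $P$ have rank $L-1$ and no zero row. Put $\mathcal W=\operatorname{col}(AP)$ and

$$I=\{l:\mathcal W\cap\mathbb R^{G_l}=0\},\qquad \mathcal K=\bigcap_{l\in I}\big(\mathcal W+\mathbb R^{G_l}\big).$$

Then $(A,P)$ is essentially unique if and only if $\dim\mathcal K=L$, in which case $\mathcal K=\operatorname{col}(A)$. For rational data, both the test and the reconstruction up to scaling take polynomial time.

The proof is in Appendix A. The theorem covers cases that sub-network selection cannot reach. Place $L\ge4$ regulators on a ring, with two genes for each consecutive pair, and take generic parameters with $M=L-1$. The network is non-redundant. Each pair of genes reveals the plane of two consecutive signals, and adjacent planes meet in a line, so the decomposition is essentially unique. However, pruning any regulators together with their genes leaves paths, and the targets of an end regulator are either empty or contained in those of its neighbor. No proper sub-network is therefore identifiable.

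The next result shows that Theorem 1 cannot be extended by even one dimension.

**Theorem 2 (Two Missing Dimensions):** For patterns of fan-in at most three and rational data with $M=L-2$:

- i) It is NP-hard to decide whether $E$ has a feasible decomposition.
- ii) Given a non-redundant $A$ and a matrix $P$ of rank $L-2$, it is coNP-hard to decide whether $(A,P)$ is essentially unique.
- iii) Unless NP = RP, no randomized polynomial-time algorithm recovers $(A,P)$ up to scaling from $AP$ for all essentially unique pairs with $A$ non-redundant and $P$ of rank $L-2$.

The proof is in Appendix E.

## IV. ESTIMATION FROM NOISY DATA

### A. Maximum Likelihood Estimation

To separate computational from statistical difficulty, we consider instances in which every good fit is close to the truth.

**Definition 3 (Well-Posedness):** Let $\kappa\ge\max(N,M,2)$. A feasible pair $(A,P)$ is *$\kappa$-well-posed* if:

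- i) $\|A\|,\|P\|\le\kappa$, and $s_{L-1}(A^{(l)})\ge1/\kappa$ for every $l$;
- ii) every feasible pair with $\delta=\|\tilde A\tilde P-AP\|\le1/\kappa$ is $\kappa\delta$-close to $(A,P)$.

The definition does not assume that $P$ has full rank, and it places no bound on the competing pair.

Suppose that the entries of $\Gamma$ are independent $\mathcal N(0,\sigma^2)$, with $4\kappa^2\sigma\le1$. By gaussian concentration, $\|\Gamma\|\le2\sigma\sqrt{NM}\le2\kappa\sigma$ with probability at least $1-e^{-NM/2}$. A pair at least as likely as the truth has $\delta\le2\|\Gamma\|$. Hence, on this event,

$$\text{every feasible pair at least as likely as }(A,P)\text{ is }4\kappa^2\sigma\text{-close to it.} \tag{3}$$

### B. A Spectral Estimator

The following procedure uses $O(L)$ singular value decompositions.

1. Let $B$ contain the $L-1$ leading left singular vectors of $E$. Put $R=E-BB^TE$ and $\rho_l=s_{L-1}(B^{(l)})$.
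2. Among unit vectors $v$ orthogonal to $\operatorname{col}(B)$, minimize the positive semidefinite quadratic form
$$Q(v)=\|R\|^2\|v\|^2-\|R^Tv\|^2+\sum_l\rho_l^2\operatorname{dist}\big(v^{(l)},\operatorname{col}B^{(l)}\big)^2 .$$
3. For each $l$, choose a unit vector $y_l\in\operatorname{col}[B\;v]$ minimizing $\|y_l^{(l)}\|$, and obtain $\hat a_l$ by setting its entries outside $G_l$ to zero. Return $\hat A$ and $\hat P=\hat A^{+}E$, where $+$ denotes the pseudoinverse.

The weights $\rho_l$ replace the unstable decision of whether $l$ belongs to the set $I$ of Theorem 1.

**Theorem 3 (Stable Reconstruction):** There is an absolute constant $C_0$ with the following property. If $(A,P)$ is $\kappa$-well-posed, $s_{L-1}(P)>0$, and $\Gamma$ is any matrix with

$$\epsilon:=\|\Gamma\|/s_{L-1}(P)\le\kappa^{-C_0},$$

then $(\hat A,\hat P)$ is $\kappa^{C_0}\epsilon$-close to $(A,P)$.

The proof is in Appendix B. The bound does not involve $s_L(P)$, so the condition number $\xi=s_1(P)/s_L(P)$ used in [1] may be infinite.

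### C. A Lower Bound for Efficient Estimators

Algorithms receive the data to polynomially many bits. Angles are measured between lines, so they do not depend on scaling.

**Theorem 4 (Statistical-Computational Gap):** There is an absolute constant $C_1$ such that, for every fixed integer $c\ge2C_1+2$, some family of instances of (1) has the following properties, with $\kappa=L^{C_1}$.

- i) The fan-in is at most three and $M=L$. The pair $(A,P)$ is $\kappa$-well-posed. The matrix $P$ is non-singular, its rows have norm at least one, $s_{L-2}(P)\ge1/\kappa$, and $\xi$ is bounded by a polynomial in $L$.
- ii) The noise entries are independent $\mathcal N(0,\sigma^2)$ with $\sigma=L^{-c}$. Thus (3) holds with probability at least $1-e^{-NM/2}$.
- iii) Unless NP = RP, no randomized polynomial-time algorithm estimates 60% of the rows of $P$ within $40^\circ$ with probability at least $2/3$ on every instance. This holds even if it is given $\sigma$ and the signs of all entries of $A$.

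The proof is in Appendix F. Taking $c$ large shows that, unless NP = RP, no polynomial-time estimator satisfies Theorem 3 with $s_{L-2}(P)$ in place of $s_{L-1}(P)$, whatever the constant $C_0$.

## V. A FAMILY OF HARD REGULATORY NETWORKS

Let $\Phi$ be a system of *clauses* $x_i+x_j+x_k=1$, with $i<j<k$, in variables $x_1,\dots,x_n\in\{0,1\}$. We build a pattern and a data matrix $E_\Phi$ whose decompositions correspond to the solutions of $\Phi$.

### A. Two Hidden Signals

Let $J$ consist of coordinates $0$ and $\infty$, coordinates $X_i,Y_i$ for each variable, and coordinates $U_r,V_r$ for each clause $r=(i,j,k)$. A solution $x$ defines two vectors $\alpha,\beta\in\mathbb R^J$:

| | $0$ | $\infty$ | $X_i$ | $Y_i$ | $U_r$ | $V_r$ |
|---|---|---|---|---|---|---|
| $\alpha$ | $1$ | $0$ | $1$ | $3i+x_i$ | $1$ | $1$ |
| $\beta$ | $0$ | $1$ | $3i+x_i$ | $3i+x_i$ | $(\beta_{X_i}+\beta_{X_j})/2$ | $i+j+k+\frac13$ |

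A *test* consists of a set $T\subset J$ and a vector $f$ supported on $T$. It requires a combination $w=\mu\alpha+\nu\beta$ to agree with $f$ on $T$. We use tests (a) and (b), tests (1)–(3) for each variable, and tests (4)–(5) for each clause:

| Test | $T$ | $f$ on $T$ | $(\mu,\nu)$ |
|---|---|---|---|
| (a) | all coordinates except the $Y_i$ | $\alpha$ | $(1,0)$ |
| (b) | $0,\infty$ and all $V_r$ | $\beta$ | $(0,1)$ |
| (1) | $0,\infty,Y_i$ | $(-1,1,0)$ | $(-1,1)$ |
| (2) | $0,X_i,Y_i$ | $(0,1,1)$ | $(0,1/\beta_{X_i})$ |
| (3) | $\infty,X_i,Y_i$ | $(1,\,6i,\,3i(3i+1))$ | $(3i-x_i,1)$ |
| (4) | $X_i,X_j,U_r$ | $(0,2,1)$ | $2(-\beta_{X_i},1)/(\beta_{X_j}-\beta_{X_i})$ |
| (5) | $U_r,X_k,V_r$ | $(0,3,1)$ | $3(-\beta_{U_r},1)/(\beta_{X_k}-\beta_{U_r})$ |

Substitution verifies each line. Test (3) uses $x_i^2=x_i$, and test (5) uses the clause. The pairs $(T,f)$ do not depend on $x$. Each $T$ contains two coordinates on which $(\alpha,\beta)$ has determinant at least one in absolute value.

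### B. The Network

List every test at least three times. To each listed copy $g$ we attach a *chain*. Enumerate $J\setminus T=\{j_1,\dots,j_m\}$ in any order, and create $m$ new samples with unit vectors $\zeta_1,\dots,\zeta_m$. The samples of the network are the coordinates $j\in J$, with unit vectors $\varepsilon_j$, together with the samples of all chains.

The regulators, and their signals under a solution $x$, are:

- two hubs $h_1,h_2$, with signals $\alpha,\beta$;
- a regulator $q_j$ with signal $\varepsilon_j$, for each $j\in J$;
- regulators $z_1,\dots,z_m$ for each chain, with signals
$$p(z_k)=\zeta_k+w-\sum_{i<k}w_{j_i}\varepsilon_{j_i}.$$

Each $q_j$ has a private gene, with expression $\varepsilon_j$. Each chain has $m+1$ genes. With $K=30n^2$, their expressions are

$$\begin{aligned}
e_0&=p(z_1)-\mu\alpha-\nu\beta=\zeta_1,\\
e_k&=p(z_{k+1})-p(z_k)+(K+w_{j_k})\varepsilon_{j_k}=\zeta_{k+1}-\zeta_k+K\varepsilon_{j_k}\quad(1\le k\le m).
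\end{aligned}\tag{4}$$

Here $p(z_{m+1})=0$ and $\zeta_{m+1}=-f$ by convention.

The pattern allows exactly the private genes' connections and those appearing in (4). Gene $0$ of a chain is connected to only one hub in test (a), namely $h_1$, and in tests (b) and (2), namely $h_2$.

The right-hand sides of (4) do not depend on $x$. They define $E_\Phi$ in polynomial time, whether or not $\Phi$ has a solution. The fan-in is three, $M=L-2$ and $N\le2L$. Each solution gives a feasible decomposition $E_\Phi=A(x)P(x)$. Since $|w_j|<K$, the signs of $A(x)$ do not depend on $x$.

### C. Properties of the Construction

There is an absolute constant $C$ for which the following statements hold.

**Lemma 1 (Conditioning):** For every solution $x$, the norms of $A(x)$ and $P(x)$ are at most $L^C$. Moreover, $s_{L-2}(P(x))$ and all $s_{L-1}(A(x)^{(l)})$ are at least $L^{-C}$.

**Lemma 2 (Rigidity):** If a feasible pair satisfies $\delta=\|\tilde A\tilde P-E_\Phi\|\le L^{-C}$, then it is $L^C\delta$-close to $(A(x),P(x))$ for some solution $x$ of $\Phi$.

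The proofs are in Appendices C and D.

## VI. DISCUSSION

In the worst case, the rank requirement of NCA can be lowered from $L$ to $L-1$ and, unless NP = RP, no further. For well-posed instances, the noise that efficient methods can be guaranteed to tolerate is governed, up to polynomial factors, by $s_{L-1}(P)$. The guarantee (3) for maximum likelihood has no such dependence.

Theorem 4 also limits what can be proved about the iteration of [1]. On the hard family, any pair as likely as the truth is accurate with high probability. Unless NP = RP, therefore, no polynomial-time initialization, restart rule or sub-network strategy reliably reaches such a pair on all instances. This is so even though the network is non-redundant, the signals are linearly independent and the noise model is exactly correct.

These results do not contradict the simulations in [1]. The hard networks are specially constructed, their noise level is inverse-polynomial, and we have not optimized the exponents. We leave open the case of two missing dimensions with fan-in two, and the case of parameters drawn independently from a fixed distribution.

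## APPENDIX

### A. Proof of Theorem 1

By (2), $a_l\in\mathcal W$ exactly when $l\notin I$. For $l\in I$ we thus have $\operatorname{col}(A)=\mathcal W+\operatorname{span}(a_l)$, and so $\operatorname{col}(A)\subset\mathcal K$.

We also have $|I|\ge2$. Otherwise $\mathcal W$ would be spanned by $L-1$ columns of $A$, and the row of $P$ belonging to the remaining column would vanish.

Suppose that $\dim\mathcal K=L$, and let $\tilde A\tilde P=AP$ be a feasible decomposition. Then $\mathcal W\subset\operatorname{col}(\tilde A)$. Equality would force $\tilde a_l=0$ for all $l\in I$, giving rank at most $L-2$, which is impossible. Hence $\tilde A$ has rank $L$.

For $l\in I$, the non-zero column $\tilde a_l$ lies outside $\mathcal W$. Therefore

$$\operatorname{col}(\tilde A)=\mathcal W+\operatorname{span}(\tilde a_l)\subset\mathcal W+\mathbb R^{G_l}.$$

It follows that $\operatorname{col}(\tilde A)=\mathcal K=\operatorname{col}(A)$. By (2), $\tilde A$ is a rescaling of $A$, and $\tilde P$ is then determined.

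Conversely, suppose that $u\in\mathcal K\setminus\operatorname{col}(A)$, and choose $v\in\operatorname{col}(A)\setminus\mathcal W$. For $l\in I$, choose a scalar $t_l$ and a vector $g_l\in\mathbb R^{G_l}$ with $a_l\equiv t_lv$ and $g_l\equiv u$ modulo $\mathcal W$. Replace each such $a_l$ by $a_l+\theta t_lg_l$.

The new matrix has the given pattern, and its columns lie in $\mathcal W+\operatorname{span}(v+\theta u)$. For small $\theta\ne0$ it has rank $L$, so its columns span this space. The space contains $\mathcal W$ and differs from $\operatorname{col}(A)$, which gives an inequivalent decomposition.

Finally, $I$, $\mathcal K$, the lines $\mathcal K\cap\mathbb R^{G_l}$ and $P$ are all obtained by gaussian elimination. ∎

### B. Proof of Theorem 3

Write $a\lesssim b$ for $a\le\kappa^Cb$ with an absolute constant $C$. The constant $C_0$ is chosen last. Let $\Pi$ be the orthogonal projection onto $\operatorname{col}(A)$. For a unit vector $v\perp\operatorname{col}(B)$, put

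$$\Pi_v=BB^T+vv^T,\qquad \eta(v)=\|\Pi_v-\Pi\|.$$

We use the identity $\|\Pi_1-\Pi_2\|=\sqrt2\,\|(\mathrm{Id}-\Pi_1)\Pi_2\|$ for orthogonal projections of equal rank.

*Step 1: a good candidate exists.* Definition 3(i) gives $\|A^{(l)}x\|\ge\|x_{-l}\|/\kappa$, where $x_{-l}$ omits coordinate $l$. Omitting the smallest coordinate shows that $s_L(A)\ge1/(2\kappa)$. Hence $s_{L-1}(E)\ge s_{L-1}(P)/(4\kappa)$ for small $\epsilon$. We also have $\|\Gamma\|\lesssim\epsilon$.

Write $B=EVS^{-1}$ using the leading right singular vectors and singular values of $E$. Then

$$\|(\mathrm{Id}-\Pi)B\|\le\|\Gamma\|/s_{L-1}(E)\lesssim\epsilon .$$

Choose a unit vector $v_*\in\operatorname{col}(A)$ orthogonal to $\operatorname{col}(B)$. It satisfies $\eta(v_*)\lesssim\epsilon$.

*Step 2: the form near the truth.* Consider any $v$ with $\eta(v)\le\eta_0$, where $\eta_0$ is a sufficiently small fixed negative power of $\kappa$. Let $H=[B\;v]^{(l)}$.

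The singular values of $H$ are those of $\Pi_v^{(l)}$, so they lie within $\eta(v)$ of those of $\Pi^{(l)}$. Definition 3(i) gives $s_L(\Pi^{(l)})=0$ and $s_{L-1}(\Pi^{(l)})\ge\kappa^{-2}$. Thus

$$\lambda_l:=s_L(H)\le\eta(v),\qquad s_{L-1}(H)\ge\kappa^{-2}/2 .$$

Put $d_l=\operatorname{dist}(v^{(l)},\operatorname{col}B^{(l)})$. Comparing Gram determinants gives

$$\prod_{i\le L}s_i(H)=d_l\prod_{i<L}s_i(B^{(l)}).$$

The interlacing inequalities $s_i(H)\ge s_i(B^{(l)})\ge s_{i+1}(H)$, together with $s_1(H)\le1$, now yield

$$s_{L-1}(H)\,\lambda_l\le\rho_ld_l\le\lambda_l .$$

The first two terms of $Q(v)$ together equal $\|(\mathrm{Id}-\Pi_v)E\|^2$. Consequently,

$$\sqrt{Q(v)}\lesssim\eta(v)+\epsilon,\qquad \|(\mathrm{Id}-\Pi_v)E\|^2+\sum_l\lambda_l^2\lesssim Q(v). \tag{5}$$

*Step 3: rounding.* Apply the last step of the estimator to this $v$, and write $\Pi y_l=Ax$. Since $\|y_l^{(l)}\|=\lambda_l$, we have $\|A^{(l)}x\|\le2\eta(v)$, and so $\|x_{-l}\|\le2\kappa\eta(v)$. The distance of $y_l$ from $\pm a_l/\|a_l\|$ is therefore $\lesssim\eta(v)$.

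For small $\eta_0$, both $Y=[y_1\cdots y_L]$ and $\hat A$ then have smallest singular value $\gtrsim1$. Moreover, $\|\hat A-Y\|^2=\sum_l\lambda_l^2$. By (5), the projection $\hat\Pi$ onto $\operatorname{col}(\hat A)$ satisfies $\|\hat\Pi-\Pi_v\|\lesssim\sqrt{Q(v)}$. Since $\hat A\hat P=\hat\Pi E$,

$$\|\hat A\hat P-AP\|\lesssim\sqrt{Q(v)}+\epsilon .$$

By (5), this residual is at most $1/\kappa$ when $\eta_0$ and $\epsilon$ are small. Definition 3(ii) then makes $(\hat A,\hat P)$ $t$-close to $(A,P)$ with $t\lesssim\sqrt{Q(v)}+\epsilon$. This implies $\|\hat\Pi-\Pi\|\lesssim t$. We have shown that

$$t+\eta(v)\lesssim\sqrt{Q(v)}+\epsilon\qquad\text{whenever }\eta(v)\le\eta_0. \tag{6}$$

*Step 4: the minimizer is near the truth.* The function $\sqrt Q$ is a seminorm, and $\sqrt{Q(v_*)}\lesssim\epsilon$ by (5). Let $u$ be any unit vector orthogonal to $\operatorname{col}(B)$ and to $v_*$. Put $v=v_*\cos\theta+u\sin\theta$, with $\sin\theta=\eta_0/2$.

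For small $\epsilon$ we have $\eta_0/2\le\eta(v)\le\eta_0$. Then (6) gives $\eta_0\lesssim\sqrt{Q(u)}+\epsilon$, so $\sqrt{Q(u)}\gtrsim1$ if $C_0$ is large enough.

If the minimizer $\hat v$ differs from $\pm v_*$, write it as $v_*\cos\phi+u\sin\phi$ with such a vector $u$. Then

$$|\sin\phi|\sqrt{Q(u)}\le\sqrt{Q(\hat v)}+\sqrt{Q(v_*)}\le 2\sqrt{Q(v_*)}\lesssim\epsilon .$$

In either case $\eta(\hat v)\lesssim\epsilon$. Applying (6) to $\hat v$ completes the proof. ∎

### C. Proof of Lemma 1

From now on, $O(t)$ denotes a quantity of norm at most $L^Ct$, for an absolute constant $C$. The norm bounds follow from the tables. The rows of $P(x)$ other than the hubs form a block triangular matrix with two identity blocks on its diagonal. Its inverse is $O(1)$, which gives the bound on $s_{L-2}$.

Let $\theta\in\mathbb R^L$ satisfy $\theta_l=0$ and $\|A(x)^{(l)}\theta\|\le1$. We must show that $\theta=O(1)$. The private genes give $\theta(q_j)=O(1)$ for all $j$.

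Call a chain *intact* if none of its genes lies in $G_l$. Summing the rows of an intact chain gives $\mu\theta(h_1)+\nu\theta(h_2)=O(1)$. The following intact chains bound both hub coordinates:

- If $l$ is a hub, its own coordinate is zero. Use test (a) or (b) for the other hub.
- If $l$ belongs to a chain, use intact copies of (a) and (b).
- If $l=q_j$, the chains with $j\in T$ are intact. Use (a) and (b) for $j\in\{0,\infty,V_r\}$, (a) and (2) for $j=X_i$, (1) and (2) for $j=Y_i$, and (a) and (4) for $j=U_r$.

In each case the coefficient matrix has inverse $O(1)$.

Finally, let $z_k\ne l$. In its chain, either all of the genes $0,\dots,k-1$ or all of the genes $k,\dots,m$ avoid $G_l$. Summing those rows gives $\theta(z_k)=O(1)$. ∎

### D. Proof of Lemma 2

We take $\delta$ below a sufficiently small fixed negative power of $L$. Each estimate follows from a bounded number of successive steps, so all exponents are absolute.

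*Step 1: normalization.* The fitted row of the private gene of $q_j$ is $\varepsilon_j+O(\delta)$, so its coefficient is non-zero. Rescale that coefficient to one.

Let $\Psi$ be the $M\times M$ matrix whose rows are the $\tilde p(q_j)$ and the unit vectors of all chain samples. Then $\Psi=\mathrm{Id}+O(\delta)$. Replacing $\tilde P$ by $\tilde P\Psi^{-1}$ keeps the residual $O(\delta)$, and it suffices to prove closeness after this replacement. We may therefore assume that $\tilde p(q_j)=\varepsilon_j$. Write $\tilde\alpha,\tilde\beta$ for the fitted hub signals.

*Step 2: summing a chain.* The block of $\tilde A$ on the $m+1$ genes and $m$ regulators of a chain $g$ has a left null vector $y=(y_0,\dots,y_m)$ with $\max_k|y_k|=1$. Let $\tilde e_k$ be the fitted rows, and let $\tilde c_k$ be the coefficient of $q_{j_k}$ in gene $k$. Then

$$\sum_{k=0}^m y_k\tilde e_k=-\tilde w_g+\sum_{k=1}^m y_k\tilde c_k\varepsilon_{j_k},\qquad \tilde w_g=\tilde\mu\tilde\alpha+\tilde\nu\tilde\beta,$$

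where $(\tilde\mu,\tilde\nu)$ is $-y_0$ times the pair of hub coefficients of gene $0$. Comparison with (4) gives

$$\tilde w_g=y_mf+\sum_{k=1}^m(y_k-y_{k-1})\zeta_k+\sum_{k=1}^my_k(\tilde c_k-K)\varepsilon_{j_k}+O(\delta). \tag{7}$$

Put $\Delta_g=\max_k|y_k-y_{k-1}|$. Given three chains, select in each a sample that attains this maximum. On these three samples, the three vectors $\tilde w_g$ form a matrix $\operatorname{diag}(\pm\Delta_g)+O(\delta)$. This matrix is singular, because all $\tilde w_g$ lie in $\operatorname{span}(\tilde\alpha,\tilde\beta)$. Thus one of the three $\Delta_g$ is $O(\delta)$.

It follows that all but at most two chains have $\Delta_g=O(\delta)$. Call these chains *good*. For a good chain we may choose the sign of $y$ so that every $y_k=1+O(\delta)$. By (7), $\tilde w_g$ then equals $f+O(\delta)$ on $T$ and is $O(\delta)$ on all chain samples. Every test has a good copy.

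*Step 3: reading off a solution.* Good copies of (a) and (b) give non-zero multiples of $\tilde\alpha$ and $\tilde\beta$. Rescale the hubs so that their signals equal these vectors. Both signals are then $O(\delta)$ on the chain samples, and they have the values prescribed by (a) and (b) up to $O(\delta)$.

Fix $i$, and put $b=3i$ and $t=\tilde\beta_{X_i}$. Test (2) gives $\tilde\beta_{Y_i}=(1+O(\delta))t$. In test (1), the coordinates $0,\infty$ force $(\tilde\mu,\tilde\nu)=(-1,1)+O(\delta)$. Hence $\tilde\alpha_{Y_i}=(1+O(\delta))t+O(\delta)$.

In test (3), the restrictions of $\tilde\alpha,\tilde\beta,\tilde w_g$ to $T$ are linearly dependent. Since

$$\det\begin{pmatrix}0&1&t\\1&t&t\\1&2b&b(b+1)\end{pmatrix}=-(t-b)(t-b-1),$$

we obtain $(t-b)(t-b-1)=O(\delta)(1+t^2)$. This first forces $t=O(1)$, and then $t=3i+x_i+O(\delta)$ for some $x_i\in\{0,1\}$. The entries at $Y_i$ equal $3i+x_i+O(\delta)$ as well.

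In test (4), the first two coordinates now determine $(\tilde\mu,\tilde\nu)$ up to $O(\delta)$, with $1/\tilde\nu=O(1)$. The third coordinate gives

$$\tilde\beta_{U_r}=(\tilde\beta_{X_i}+\tilde\beta_{X_j})/2+O(\delta).$$

Test (5) gives, in the same way, $\tilde\beta_{V_r}=(2\tilde\beta_{U_r}+\tilde\beta_{X_k})/3+O(\delta)$. Comparing with test (b), we find $x_i+x_j+x_k=1+O(\delta)$, and integrality makes this exact. Thus $x$ solves $\Phi$, and

$$\tilde\alpha=\alpha+O(\delta),\qquad \tilde\beta=\beta+O(\delta).$$

*Step 4: the remaining parameters.* Consider any chain, good or not. By (7), $\tilde w_g=O(1)$ on $T$. The set $T$ contains two coordinates on which $(\tilde\alpha,\tilde\beta)$ has inverse $O(1)$, so $(\tilde\mu,\tilde\nu)=O(1)$. Hence $\tilde w_g=O(\delta)$ on the chain samples, and (7) gives $\Delta_g=O(\delta)$.

We may again take every $y_k=1+O(\delta)$. Equation (7) then gives, in turn,

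$$(\tilde\mu,\tilde\nu)=(\mu,\nu)+O(\delta),\qquad \tilde w_g=w+O(\delta),\qquad \tilde c_k=K+w_{j_k}+O(\delta).$$

Let $\gamma_k$ be $y_{k-1}$ times the coefficient of $z_k$ in gene $k-1$. The null vector property gives

$$\sum_{i=0}^{k-1}y_i\tilde e_i=\gamma_k\tilde p(z_k)-\tilde w_g+\sum_{i=1}^{k-1}y_i\tilde c_i\varepsilon_{j_i}.$$

Comparison with the corresponding sum in (4) shows that $\gamma_k\tilde p(z_k)=p(z_k)+O(\delta)$. In particular $\gamma_k\ne0$, and we rescale $z_k$ so that $\gamma_k=1$.

The two coefficients of $z_k$ become $1/y_{k-1}$ and $-1/y_k$. The hub coefficients are $-(\tilde\mu,\tilde\nu)/y_0$. Every parameter is therefore within $O(\delta)$ of its value in $(A(x),P(x))$. ∎

### E. Proof of Theorem 2

We use a standard translation of circuits into clauses, writing each clause as its set of variables. A gate $z=\mathrm{NOR}(x,y)$ is expressed by

$$\{z,x,a\},\quad\{z,y,b\},\quad\{a,b,d\},$$

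with fresh variables $a,b,d$. An output $t$ is forced to equal one by $\{t,a,b\},\{t,a,d\},\{t,b,d\}$, again with fresh variables. All auxiliary values are determined, so satisfying inputs correspond bijectively to solutions of $\Phi$.

By Lemma 2 with $\delta=0$, the decompositions of $E_\Phi$ are, up to scaling, exactly the pairs $(A(x),P(x))$. Distinct solutions give inequivalent pairs, since $x_i=\beta_{X_i}/\beta_\infty-3i$. By Lemma 1, each $A(x)$ is non-redundant and each $P(x)$ has rank $L-2$. This proves (i).

For (ii), given a circuit $F$, encode

$$\big(x_0\wedge[x=0]\big)\vee\big(\neg x_0\wedge F(x)\big).$$

One solution is known, and it is the only one exactly when $F$ is unsatisfiable.

For (iii), we use the theorem of Valiant and Vazirani [14]: if a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then NP = RP. A reconstruction algorithm applied to $E_\Phi$ would find that assignment. ∎

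### F. Proof of Theorem 4

*The instances.* Let $\Phi$ have exactly one solution $x$. In each chain of test (b), place $X_1$ last in the enumeration of $J\setminus T$. Call the regulators $z_k$ of these chains *carriers*. Add polynomially many copies of test (b), so that at least 90% of all regulators are carriers. Every carrier signal has entry $1$ at $\infty$ and entry $3+x_1$ at $X_1$.

Let $\Theta$ be the change of sample coordinates that replaces $(p_\infty,p_{X_1})$ by

$$500L^2\,(p_\infty,\;2p_{X_1}-7p_\infty)$$

and fixes the other coordinates. Both $\Theta$ and $\Theta^{-1}$ are $O(1)$. The remaining coordinates of a carrier have norm at most $5L^2$. After this change, every carrier is thus within $1^\circ$ of the line spanned by

$$\varepsilon_\infty+(2x_1-1)\varepsilon_{X_1}. \tag{8}$$

The lines for $x_1=0$ and $x_1=1$ are orthogonal.

Let $Z$ be the $L\times2$ matrix that is the identity on the hub rows and zero elsewhere. For $0<\tau\le1$, put

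$$A=A(x),\qquad P=[\,P(x)\Theta\;\;\;\tau Z\,].$$

Then $M=L$, every row of $P$ has norm at least one, and $1/s_{L-2}(P)=O(1)$. With the hub rows placed last, $P$ is block triangular, and $P^{-1}=O(1/\tau)$.

*Well-posedness.* Condition (i) of Definition 3 follows from Lemma 1. For condition (ii), let $(\tilde A,[\tilde P_0\;\tilde P_1])$ have a sufficiently small residual $\delta$. Apply Lemma 2 to $(\tilde A,\tilde P_0\Theta^{-1})$. Since $x$ is the only solution, after rescaling we have

$$\tilde A=A+O(\delta),\qquad\tilde P_0=P(x)\Theta+O(\delta).$$

Then $\tilde A^+=O(1)$ and $\tilde A(\tilde P_1-\tau Z)=O(\delta)$, so $\tilde P_1=\tau Z+O(\delta)$.

Thus $(A,P)$ is $\kappa$-well-posed and $s_{L-2}(P)\ge1/\kappa$, for some $\kappa=L^{C_1}$ with $C_1$ independent of $\tau$. Set $\tau=\sigma/(10\kappa)$. Parts (i) and (ii) of the theorem follow.

*The reduction.* The mean of the data is $[E_\Phi\Theta\;\;\tau AZ]$. It differs from the matrix $[E_\Phi\Theta\;\;0]$, which is computable from $\Phi$ alone, by at most $\sigma/10$ in norm. Two gaussian distributions with covariance $\sigma^2\mathrm{Id}$ and means at distance $d$ have total variation distance at most $d/(2\sigma)$.

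Without knowing $x$, we can therefore simulate the data to within total variation $1/20$, plus a negligible sampling error. The pattern, the signs and $\sigma$ are also computable from $\Phi$.

Suppose that an algorithm as in (iii) exists. On the simulated data it succeeds with probability greater than $0.6$. Let each estimated carrier signal vote for the nearer of the two lines (8). An estimate within $40^\circ$ of the truth votes correctly. On success, at most $0.4L$ of the at least $0.9L$ carriers vote incorrectly, so the majority gives $x_1$.

Independent repetition makes the error probability exponentially small. Relabeling the variables and rebuilding the instance gives each $x_i$ in turn. We have found the unique solution of $\Phi$ in randomized polynomial time, and [14] gives NP = RP. ∎

## REFERENCES

[1] R. Boscolo, C. Sabatti, J.C. Liao, and V.P. Roychowdhury. Reconstructing hidden regulatory layers by network component analysis: theory and application. Manuscript.

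[2] J.C. Liao, R. Boscolo, Y.-L. Yang, L.M. Tran, C. Sabatti, and V.P. Roychowdhury. Network component analysis: reconstruction of regulatory signals in biological systems. *PNAS*, 100(26):15522–15527, 2003.

[3] E. Fritzilas, M. Milanič, S. Rahmann, and Y.A. Rios-Solis. Structural identifiability in low-rank matrix factorization. *Algorithmica*, 56, 2010.

[4] C. Chang, Z. Ding, Y.S. Hung, and P.C.W. Fung. Fast network component analysis (FastNCA) for gene regulatory network reconstruction from microarray data. *Bioinformatics*, 24(11), 2008.

[5] S.J. Galbraith, L.M. Tran, and J.C. Liao. Transcriptome network component analysis with limited microarray data. *Bioinformatics*, 22(15), 2006.

[6] N.D. Jayavelu, L.S. Aasgaard, and N. Bar. Iterative sub-network component analysis enables reconstruction of large scale genetic networks. *BMC Bioinformatics*, 16:366, 2015.

[7] M. Sitharam, M. Tarifi, and M. Wang. Combinatorial rigidity of incidence systems and application to dictionary learning. arXiv:1603.04109.

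[8] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 32(4), 2011.

[9] Q.-T. Le, E. Riccietti, and R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. arXiv:2112.00386.

[10] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 16(3), 1996.

[11] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. arXiv:1402.2331.

[12] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440.

[13] A. Cosse and L. Demanet. Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation. *Found. Comput. Math.*, 21, 2021.

[14] L.G. Valiant and V.V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
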